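# A shuffled deck of cards: a short proof that the one-sided mean kernel is positive definite for infinitely divisible base kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chrysanthos, Beauseroy, Snoussi, Grall and Ferrand that the one-sided mean kernel of an infinitely divisible base kernel is positive definite. A shuffled deck of cards selects one entry from every sequence in a dataset. The kernel is the geometric mean, over all shuffles, of the base kernel at the selected entries, so Schur's product theorem applies directly. We also recover the formula for sequences of equal length. The radial basis property is false as originally worded, and we prove that it holds once constant sequences with the same value are identified.

## 1 Introduction

Let $\mathcal X$ be a nonempty set with a kernel $k$, and let $\mathcal X^*=\bigcup_{l\ge1}\mathcal X^l$. To use kernel methods on time series, one wants to extend $k$ to a positive definite (p.d.) kernel on $\mathcal X^*$. Throughout, kernels are real and symmetric, and p.d. means that all Gram matrices are positive semidefinite.

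Dynamic time warping [1] compares two sequences through their best alignment, and the global alignment kernel [2] sums over all alignments. Chrysanthos et al. [3] take a geometric mean over the alignments that stretch only the shorter sequence, and prove that the result is p.d. when $k$ is infinitely divisible. Their proof composes elementary repetition operators, extends them to all lengths, counts the compositions that coincide, and changes the index set twice. An induction then brings all pairs of sequences to a common length. We keep their plan of ending with a Schur product, and replace these steps by one observation about a shuffle. The theorem also appears in the journal version [4], of which we have seen only the abstract. Our comparison is with [3], the only proof known to us.

For $l\le m$, a *dilatation operator* from $\mathcal X^l$ to $\mathcal X^m$ is specified by a division of the positions $1,\dots,m$ into $l$ consecutive nonempty blocks. It fills the $i$-th block with the $i$-th entry of its argument. As in [3], $\xi'_{l\to m}$ is the set of these operators.

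## 2 The kernel and the main theorem

### 2.1 Gaussian case

For real sequences $\boldsymbol x,\boldsymbol y$ of lengths $l\le m$, the kernel of [3] with a Gaussian base kernel is

$$k^*(\boldsymbol x,\boldsymbol y)=\exp\Big(-\frac1{m\,|\xi'_{l\to m}|}\sum_{\epsilon\in\xi'_{l\to m}}\|\epsilon(\boldsymbol x)-\boldsymbol y\|^2\Big).$$

The difficulty is already visible here: the way in which $\boldsymbol x$ is stretched depends on the sequence with which it is compared.

### 2.2 General case

**Definition 1** *A p.d. kernel $k$ is* infinitely divisible *if, for every integer $q\ge1$, it is the pointwise $q$-th power of some p.d. kernel $K_q$. A* radial basis kernel *is a kernel with values in $[0,1]$ that equals $1$ exactly when its two arguments are equal.*

Kernels of both kinds are nonnegative, the first because $k=K_2^2$. Zero values are allowed.

**Definition 2** *Let $k$ be a nonnegative kernel on $\mathcal X$. For $\boldsymbol x\in\mathcal X^l$ and $\boldsymbol y\in\mathcal X^m$ with $l\le m$, the* one-sided mean kernel *is*

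$$k^*(\boldsymbol x,\boldsymbol y)=k^*(\boldsymbol y,\boldsymbol x)=\Big[\prod_{\epsilon\in\xi'_{l\to m}}\ \prod_{j=1}^m k\big(\epsilon(\boldsymbol x)_j,\,y_j\big)\Big]^{\frac1{m\,|\xi'_{l\to m}|}}.\tag{1}$$

**Theorem 1** *Let $k$ be a nonnegative kernel on $\mathcal X$.*

1. *If $k$ is p.d. and infinitely divisible, then $k^*$ is p.d.*
2. *If $\boldsymbol x,\boldsymbol y\in\mathcal X^m$, then $k^*(\boldsymbol x,\boldsymbol y)=\prod_{j=1}^m k(x_j,y_j)^{1/m}$.*
3. *If $k$ is a radial basis kernel, then $k^*$ takes values in $[0,1]$, and $k^*(\boldsymbol x,\boldsymbol y)=1$ if and only if $\boldsymbol x=\boldsymbol y$ or both sequences are constant with the same value. When constant sequences with the same value are identified, $k^*$ remains well defined and is a radial basis kernel.*

The first two properties are those of [3]. The third is stated there without the exception for constant sequences. The exception cannot be removed, since $k^*\big((a),(a,a)\big)=k(a,a)=1$ although $(a)\ne(a,a)$.

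## 3 Demonstration of the theorem

### 3.1 Principle

We select one entry from each sequence, by a rule that does not involve the sequence it is compared with, and express $k^*$ through the selected entries. The rule uses the rank of one item among the first $l$ items of a randomly ordered collection. This is a classical device, familiar from Bayes' billiard argument [5] and from Pólya's urn. The only outside result we need is Schur's product theorem [6]: a finite pointwise product of p.d. kernels is p.d.

### 3.2 Dilatation operators as subsets

We use the usual "stars and bars" encoding. An operator in $\xi'_{l\to m}$ is determined by the set $S$ of the last positions of its first $l-1$ blocks, and $S$ can be any $(l-1)$-element subset of $\{1,\dots,m-1\}$. Counting the blocks that end before position $j$ gives

$$\epsilon_S(\boldsymbol x)_j=x_{\,1+|\{s\in S\,:\,s<j\}|}.\tag{2}$$

Thus $k^*(\boldsymbol x,\boldsymbol y)$ is the geometric mean of $k(\epsilon_S(\boldsymbol x)_j,y_j)$ over all pairs $(S,j)$.

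### 3.3 The shuffle identity

Let $\sigma$ be one of the $n!$ orderings of a deck of cards numbered $1,\dots,n$. Given a sequence $\boldsymbol x$ of length $l\le n$, discard the cards with numbers greater than $l$. If card $1$ is now in position $i$, set $\varphi_\sigma(\boldsymbol x)=x_i$. We claim that for all $\boldsymbol x,\boldsymbol y$ of length at most $n$,

$$k^*(\boldsymbol x,\boldsymbol y)=\prod_\sigma k\big(\varphi_\sigma(\boldsymbol x),\varphi_\sigma(\boldsymbol y)\big)^{1/n!}.\tag{3}$$

By symmetry, assume that the lengths of $\boldsymbol x$ and $\boldsymbol y$ are $l\le m$. A uniformly random $\sigma$ puts the cards $1,\dots,m$ in uniformly random order. Such an order amounts to a uniform order of the cards $2,\dots,m$, followed by the insertion of card $1$ at an independent uniform position $j\in\{1,\dots,m\}$. Let $S$ be the set of positions of the cards $2,\dots,l$ before the insertion. Then $S$ is a uniform $(l-1)$-element subset of $\{1,\dots,m-1\}$, independent of $j$.

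The card that was in position $s$ precedes card $1$ exactly when $s<j$. Card $1$ therefore has position $1+|\{s\in S:s<j\}|$ among the cards $1,\dots,l$, and Equation 2 gives

$$\varphi_\sigma(\boldsymbol x)=\epsilon_S(\boldsymbol x)_j,\qquad \varphi_\sigma(\boldsymbol y)=y_j.$$

All pairs $(S,j)$ are equally likely, so the two sides of Equation 3 are the same geometric mean.

### 3.4 End of the demonstration

*First property.* For every integer $q\ge1$, the nonnegative root $k^{1/q}$ equals $K_{2q}^2$, so it is p.d. by Schur's theorem. Given finitely many sequences, let $n$ be their greatest length. The Gram matrix of each factor in Equation 3 is a Gram matrix of $k^{1/n!}$, and is therefore positive semidefinite. By Schur's theorem, so is the Gram matrix of $k^*$.

*Second property.* The set $\xi'_{m\to m}$ contains only the identity, so this is Equation 1 with $l=m$.

*Third property.* All factors in Equation 1 lie in $[0,1]$. Hence $k^*(\boldsymbol x,\boldsymbol y)$ lies in $[0,1]$, and it equals $1$ if and only if $\epsilon(\boldsymbol x)=\boldsymbol y$ for every $\epsilon\in\xi'_{l\to m}$. For $l=m$ this condition says that $\boldsymbol x=\boldsymbol y$.

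For $l<m$ the condition holds if both sequences are constant with the same value. Conversely, suppose it holds, and let $i<l$. The operator that repeats only the $i$-th entry puts $x_i$ in position $i+1$, while the operator that repeats only the last entry puts $x_{i+1}$ there. So $x_i=y_{i+1}=x_{i+1}$, and $\boldsymbol x$ and its dilatation $\boldsymbol y$ are constant with the same value.

Finally, $\varphi_\sigma(a,\dots,a)=a$ for every length up to $n$. By Equation 3 with $n$ large enough, $k^*$ is unchanged when a constant argument is replaced by another with the same value. It is thus well defined after the identification, and then equals $1$ exactly on the diagonal. ∎

## 4 Example

Take $\boldsymbol x=(x_1,x_2)$, $\boldsymbol y=(y_1,y_2,y_3)$ and $n=3$. The six orderings select the following entries.

| $\sigma$ | 132 | 312 | 321 | 123 | 213 | 231 |
|---|---|---|---|---|---|---|
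| $\varphi_\sigma(\boldsymbol x)$ | $x_1$ | $x_1$ | $x_2$ | $x_1$ | $x_2$ | $x_2$ |
| $\varphi_\sigma(\boldsymbol y)$ | $y_1$ | $y_2$ | $y_3$ | $y_1$ | $y_2$ | $y_3$ |

The first three orderings align $(x_1,x_1,x_2)$ with $\boldsymbol y$, and the last three align $(x_1,x_2,x_2)$ with $\boldsymbol y$. These are the two one-sided alignments.

## 5 Conclusion

The average over one-sided alignments depends on a pair of lengths, but it equals an average over shuffles that serves a whole finite dataset at once. For an infinitely divisible base kernel, this gives positive definiteness with no composition of operators and no induction on lengths. It also explains the Gaussian case of Section 2.1: on real sequences of length at most $n$, Equation 3 says that $k^*$ is the ordinary Gaussian kernel of the vectors $\big(\varphi_\sigma(\boldsymbol x)/\sqrt{n!}\big)_\sigma\in\mathbb R^{n!}$.

## References

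[1] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech and Signal Processing*, 26(1):43–49, 1978.

[2] M. Cuturi, J.-P. Vert, Ø. Birkenes, and T. Matsui. A kernel for time series based on global alignments. In *Proceedings of ICASSP*, volume 2, 2007. arXiv:cs/0610033.

[3] N. Chrysanthos, P. Beauseroy, H. Snoussi, E. Grall, and F. Ferrand. The one-sided mean kernel: a positive definite kernel for time series. In *Proceedings of ESANN*, Bruges, 2014.

[4] N. Chrysanthos, P. Beauseroy, H. Snoussi, and E. Grall-Maës. Theoretical properties and implementation of the one-sided mean kernel for time series. *Neurocomputing*, 169, 2015.

[5] T. Bayes. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London*, 53:370–418, 1763.

[6] I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140:1–28, 1911.
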